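\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\weak}{\Longrightarrow}
\newcommand{\finish}{\hfill$\square$\medskip}

\title{A short proof of the Korolev--Zeifman criterion for convergence
of random sums to normal variance-mean mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small

{\bf Abstract.} Korolev and Zeifman studied sums of independent random
variables with an independent random number of terms, assuming that the
means are proportional to the variances and that the random Lindeberg
condition holds. They showed that, when the normalized proportionality
coefficients converge, the normalized sums converge in distribution if
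and only if the normalized accumulated variances do, and that the limit
is then a normal variance-mean mixture. We derive this theorem from
Lindeberg's replacement argument and one Gaussian integral, which
expresses the Laplace transform of the mixing law as the integral of a
bounded continuous function against the mixture. No transfer theorem,
non-uniform estimate or identifiability theorem is needed. Separately, we
give short proofs of their general transfer theorem under the coherency
condition, and of its converse when either the random scales are tight or
the law being mixed is non-degenerate.

}

\section{Introduction}

A sum of many small independent terms is approximately normal. If the
number of terms is random and independent of them, the mean and variance
of the approximating normal law become random too. When the mean of each
term is proportional to its variance, this leads to the distributions of
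the random variables
$$
\alpha U+\sqrt U\,G,
$$
where $\alpha\in\R$, $G$ is standard normal, and $U\ge0$ is independent
of $G$. These are the {\it normal variance-mean mixtures}. Up to a shift
they include the generalized hyperbolic laws \cite{BKS}. For the general
theory of random summation see \cite{GK}.

For identically distributed summands, necessary and sufficient conditions
for convergence to such mixtures were given by Korolev \cite{K}. Toda
\cite{Toda} found sufficient conditions for geometric sums of
non-identically distributed summands to approach a skew Laplace law. The
criterion for non-identically distributed summands and general
independent indexes is due to Korolev and Zeifman
\cite[Theorem 4]{KZ}. It is the result to which their paper leads, and it
is the subject of this note.

The proof in \cite{KZ} passes through a general transfer theorem, its
converse, and a tightness argument based on symmetrization, L\'evy's
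inequality and quantiles of the index. It also imports Petrov's
non-uniform estimate in the central limit theorem and the identifiability
of normal variance-mean mixtures from \cite{K}. The companion paper
\cite{KZ2} on statistics with random sample sizes likewise combines
compactness with identifiability. The underlying obstacle is that, for
$\alpha\ne0$, the characteristic function of the mixture gives the
Laplace transform of $U$ only on the complex parabola $t^2/2-i\alpha t$.
The inversion methods of \cite{BMS,BP} start from this curve.

We avoid the obstacle by changing the test functions. If
$Z\eqd\alpha U+\sqrt U\,G$, then
$$
\E e^{-sU}=\E\,\frac{\cosh\big(Z\sqrt{\alpha^2-2s}\big)}{\cosh(\alpha Z)},
\qquad s\ge0.\eqno(1)
$$
The function of $Z$ on the right is bounded and continuous. Hence weak
convergence of mixtures immediately gives convergence of the Laplace
transforms of their mixing laws. There is no need to establish tightness,
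extract subsequences and compare their limits. The continuity theorem for
Laplace transforms takes the place of the one for characteristic
functions, and apart from it only elementary properties of weak
convergence are quoted.

The ingredients have well-known sources. Lemma 1 below is Lindeberg's
argument \cite{Lindeberg}, which was applied to geometric sums in
\cite{Toda}. Averaging a uniform normal approximation over the index is
standard; see, e.\,g., \cite{Dobler}. Formula (1) rests on the fact that
the density of the mixture is $e^{\alpha x}$ times an even function.
Belomestny and Panov \cite{BP} use this fact to estimate $\alpha$, and
the resulting factor $\cosh(\alpha x)$ is familiar from the modulus of
Brownian motion with drift \cite{RP}. For $\alpha=0$, (1) is the usual
formula for the characteristic function of a normal scale mixture. The
contribution here is the use of (1) to prove the criterion for general
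$\alpha$, which we have not seen elsewhere.

Section 2 contains the notation and two lemmas. Section 3 gives short
proofs of the general results of \cite{KZ}: their Theorems 1 and 2, and
their Theorem 3 under a non-degeneracy assumption which, as an example
shows, cannot be omitted. Section 4 proves the main theorem in full.
{\it It uses only Section 2}, so a reader interested in the main theorem
may skip Section 3.

\section{Notation. Two auxiliary lemmas}

We write $\weak$ for convergence in distribution, $\eqd$ for equality in
distribution, and $\I(A)$ for the indicator of $A$. Unspecified limits
are taken as $n\to\infty$. The letter $G$ always denotes a standard
normal random variable independent of the other variables under
discussion, and $\Phi$ is its distribution function. Put
$$
\rho(X,X')=\sup\nolimits_x|\Prob(X<x)-\Prob(X'<x)|.
$$

We use Slutsky's lemma, the continuous mapping theorem, and the {\it
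continuity theorem for Laplace transforms}
\cite[Sect.~XIII.1, Theorem 2]{Feller}: if $T_n\ge0$,
$\E e^{-sT_n}\to\psi(s)$ for every $s>0$, and $\psi(s)\to1$ as
$s\downarrow0$, then $T_n\weak U$ for a random variable $U\ge0$ with
$\E e^{-sU}=\psi(s)$. Section 3 also uses Prokhorov's theorem and the
continuity theorem for characteristic functions.

The first lemma is just the classical Lindeberg theorem, written in a
form that can be averaged. We include the proof for completeness.

\medskip

{\sc Lemma 1.} {\it For every $\eta>0$ there is a $\delta>0$ such that,
for any $k$ and any independent $\xi_1,\dots,\xi_k$ with $\E\xi_j=0$ and
$\sum_j\E\xi_j^2=1$,}
$$
\rho(\xi_1+\dots+\xi_k,\,G)\le\eta+\frac1\delta
\sum\nolimits_{j=1}^k\E\,\xi_j^2\,\I(|\xi_j|>\delta).\eqno(2)
$$

{\sc Proof.} Fix a smooth nonincreasing function equal to $1$ on
$(-\infty,0]$ and to $0$ on $[\eta,\infty)$. Let $M$ bound the absolute
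values of its second and third derivatives, and let $g$ be any of its
translates. Choose $\delta\in(0,1]$ with $5M\sqrt\delta\le\eta/2$.

Since $\rho\le1$, we may assume that the sum on the right of (2) is at
most $\delta$. Then $s_j^2\equiv\E\xi_j^2\le\delta^2+\delta\le2\delta$.
Replace the $\xi_j$, one at a time, by independent centered normal
variables with the same variances, and expand $g$ around the sum of the
other terms. The Taylor terms of order at most two have equal
expectations before and after each replacement. The remainder at an
increment $y$ is at most $M\min\{y^2,|y|^3\}$ in absolute value. As
$\E|G|^3<2$, we get
\begin{align*}
|\E g(\xi_1+\dots+\xi_k)-\E g(G)|
&\le M\sum\nolimits_j\big(\E\min\{\xi_j^2,|\xi_j|^3\}+2s_j^3\big)\\
&\le M\big(\delta+\delta+2\sqrt{2\delta}\big)\le\eta/2,
\end{align*}
where each expectation in the sum was split at $|\xi_j|=\delta$.
The indicator of $(-\infty,x)$ lies between two translates $g$ for which
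$\Phi(x-\eta)\le\E g(G)\le\Phi(x+\eta)$. Since $\Phi'\le1/2$, the left
side of (2) is at most $\eta$.\finish

For $s\ge0$ and $a,x\in\R$ define
$$
K_s(a,x)=\frac{\cosh\big(x\sqrt{a^2-2s}\big)}{\cosh(ax)}.
$$
If $2s\le a^2$, the numerator lies between $1$ and $\cosh(ax)$. If
$2s\ge a^2$, it equals $\cos\big(x\sqrt{2s-a^2}\big)$. Thus $K$ is real,
even in $x$, jointly continuous in $(s,a,x)$, and
$$
|K_s(a,x)|\le1,\qquad K_0(a,x)=1.\eqno(3)
$$

{\sc Lemma 2.} {\it For any random variable $T\ge0$ independent of $G$,
any $a\in\R$ and any $s\ge0$,}
$$
\E K_s\big(a,\,aT+\sqrt T\,G\big)=\E e^{-sT}.
$$

{\sc Proof.} By conditioning, it is enough to consider a constant $T=u$.
For $u=0$ both sides equal $1$. For $u>0$ let $p_u$ be the density of
$\sqrt u\,G$. The density of $au+\sqrt u\,G$ is then
$e^{-a^2u/2}e^{ax}p_u(x)$. In an integral against the even function
$K_s(a,x)p_u(x)$, the factor $e^{ax}$ may be replaced by its even part
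$\cosh(ax)$, which cancels the denominator of $K_s$. So, with
$\theta=\sqrt{a^2-2s}$ real or purely imaginary,
$$
\E K_s\big(a,\,au+\sqrt u\,G\big)
=e^{-a^2u/2}\int_{\R}\cosh(\theta x)\,p_u(x)\,dx
=e^{-a^2u/2}e^{\theta^2u/2}=e^{-su},
$$
as required.\finish

\section{The general transfer theorem and its converse}

In this section $\{S_{n,k}\}$ is an arbitrary double array of random
variables, and $N_n$ is a random index independent of $S_{n,k}$ for each
$k$. Fix any real constants $a_{n,k}$, $c_n$ and positive constants
$b_{n,k}$, $d_n$. As in \cite{KZ}, put
$$
Y_{n,k}=\frac{S_{n,k}-a_{n,k}}{b_{n,k}},\quad
Z_n=\frac{S_{n,N_n}-c_n}{d_n},\quad
U_n=\frac{b_{n,N_n}}{d_n},\quad
V_n=\frac{a_{n,N_n}-c_n}{d_n}.
$$
Let $h_{n,k}$ be the characteristic function of $Y_{n,k}$, and write
$Y_n=Y_{n,N_n}$. Then $U_n$ and $V_n$ are functions of $N_n$, and
$$
Z_n=U_nY_n+V_n,\qquad\E\big(e^{itY_n}\,\big|\,N_n\big)=h_{n,N_n}(t).\eqno(4)
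$$
Let $Y$ be a random variable with characteristic function $h$. In
expressions such as $UY+V$ it is taken independent of $(U,V)$. The {\it
coherency condition} is needed only in the pointwise form
$$
\epsilon_n(t)\equiv\E|h_{n,N_n}(t)-h(t)|\longrightarrow0
\quad\text{for every }t\in\R.\eqno(5)
$$
The condition in \cite{KZ} has a supremum over bounded sets of $t$ under
the expectation, and so implies (5). By (4), condition (5) gives
$Y_n\weak Y$.

\medskip

{\sc Theorem 1} (\cite[Theorem 1]{KZ}). {\it If $(5)$ holds and
$(U_n,V_n)\weak(U,V)$, then $Z_n\weak UY+V$.}

\smallskip

{\sc Proof.} Conditioning on $N_n$, for real $t,p,q$ we obtain
$$
\big|\E e^{i(tY_n+pU_n+qV_n)}-h(t)\,\E e^{i(pU_n+qV_n)}\big|\le\epsilon_n(t).
$$
Hence $(Y_n,U_n,V_n)\weak(Y,U,V)$ with $Y$ independent of $(U,V)$. Now
apply the continuous map $(y,u,v)\mapsto uy+v$.\finish

Let $\mathcal W(Z|Y)$ be the set of pairs $(U,V)$ with $U\ge0$ and
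$UY+V\eqd Z$. We identify pairs with their distributions. Let $L$ be any
metric for weak convergence of distributions on $\R^2$.

\medskip

{\sc Theorem 2.} {\it Suppose that $(5)$ holds and that either
{\rm(a)} the sequence $\{U_n\}$ is tight, or {\rm(b)} $Y$ is
non-degenerate. Then $Z_n\weak Z$ if and only if
$$
L\big((U_n,V_n),(U_n',V_n')\big)\longrightarrow0\eqno(6)
$$
for some weakly relatively compact sequence
$(U_n',V_n')\in\mathcal W(Z|Y)$.}

\smallskip

{\sc Proof.} {\it Necessity.} Let $Z_n\weak Z$. We first show that (b)
implies (a). Choose $t$ with $|h(t)|<1$. Since $Y_n-Z_n/U_n$ is a
function of $N_n$,
$$
|h_{n,N_n}(t)|=\big|\E\big(e^{itZ_n/U_n}\,\big|\,N_n\big)\big|
\ge1-\E\big(\min\{2,|tZ_n|/U_n\}\,\big|\,N_n\big).
$$
Integrating over the event $\{U_n>R\}$ gives
$$
(1-|h(t)|)\,\Prob(U_n>R)\le\epsilon_n(t)+\E\min\{2,|tZ_n|/R\}.\eqno(7)
$$
Letting $n\to\infty$ and then $R\to\infty$ proves (a).

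In either case $U_n$, $Y_n$ and $Z_n$ are tight, and so is
$V_n=Z_n-U_nY_n$. Therefore the set $\mathcal C$ of subsequential limit
laws of $(U_n,V_n)$ is nonempty and compact, and the distance from
$(U_n,V_n)$ to $\mathcal C$ tends to zero. Theorem 1, applied along
subsequences, shows that $\mathcal C\subseteq\mathcal W(Z|Y)$. Take for
$(U_n',V_n')$ a point of $\mathcal C$ nearest to $(U_n,V_n)$.

{\it Sufficiency.} Every subsequence has a further subsequence along
which $(U_n',V_n')$ converges weakly to some $(U,V)$. By (6), so does
$(U_n,V_n)$. Along this subsequence $Z_n\weak UY+V$ by Theorem 1, while
$Z\eqd U_n'Y+V_n'\weak UY+V$. Thus $UY+V\eqd Z$, and the whole sequence
$Z_n$ converges weakly to $Z$.\finish

{\sc Remark 1.} Case (a) is Theorem 2 of \cite{KZ}, and the subsequence
reasoning above is a condensed form of theirs. Case (b) contains their
Theorem 3 for non-degenerate $Y$. Inequality (7) replaces its
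symmetrization and quantile argument. It also makes two of its
assumptions unnecessary: that the $S_{n,k}$ are sums of independent
terms, and that the family $\{Y_{n,k}\}$ is tight.

For degenerate $Y$, Theorem 3 of \cite{KZ} does not hold as stated. Let
$S_{n,k}$ be a sum of $k$ independent standard normal variables, and take
$N_n=1$, $a_{n,k}=c_n=0$, $d_n=1$, $b_{n,k}=n\sqrt k$. Then
$Y_{n,k}\eqd G/n$, so this family is tight and the coherency condition of
\cite{KZ} holds with $Y=0$. Also $Z_n\eqd G$. But $U_n=n$, so no weakly
relatively compact sequence satisfies (6). This does not affect Theorem 4
of \cite{KZ}, where $Y$ is normal.

\section{The central limit theorem for random sums with a variance-mean
mixture as the limit}

For each $n$ let $X_{n,1},X_{n,2},\dots$ be independent random variables
with means $\mu_{n,j}$ and variances $\sigma_{n,j}^2\in(0,\infty)$. Put
$$
S_{n,k}=\sum\nolimits_{j=1}^kX_{n,j},\qquad
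A_{n,k}=\sum\nolimits_{j=1}^k\mu_{n,j},\qquad
B_{n,k}^2=\sum\nolimits_{j=1}^k\sigma_{n,j}^2,
$$
and denote the Lindeberg fraction by
$$
\Lambda_{n,k}(\delta)=\frac1{B_{n,k}^2}\sum\nolimits_{j=1}^k
\E(X_{n,j}-\mu_{n,j})^2\,\I\big(|X_{n,j}-\mu_{n,j}|>\delta B_{n,k}\big).
$$
For $k=0$ all four quantities are set to zero. Let $N_n$ be a nonnegative
integer-valued random variable independent of $S_{n,k}$ for each $k$.
Given constants $d_n>0$, put
$$
Z_n=\frac{S_{n,N_n}}{d_n},\qquad T_n=\frac{B_{n,N_n}^2}{d_n^2}.
$$
Theorem 4 of \cite{KZ} is the case $d_n^2=\E B_{n,N_n}^2$, $\alpha\ne0$
of the following statement. Neither restriction plays a role in the
proof.

\medskip

{\sc Theorem 3.} {\it Suppose that

\smallskip

\noindent$(i)$ $\mu_{n,j}=\alpha_n\sigma_{n,j}^2/d_n$ for all $n,j$,
where $\alpha_n\to\alpha\in\R$;

\noindent$(ii)$ the random Lindeberg condition holds:
$\E\Lambda_{n,N_n}(\delta)\to0$ for every $\delta>0$.

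\smallskip

\noindent Then, for a random variable $Z$, we have $Z_n\weak Z$ if and
only if there is a random variable $U\ge0$ such that
$$
T_n\weak U\qquad\text{and}\qquad Z\eqd\alpha U+\sqrt U\,G.\eqno(8)
$$
In that case the Laplace transform of $U$ is given by $(1)$.}

\smallskip

The second relation in (8) says that
$\Prob(Z<x)=\E\Phi\big((x-\alpha U)/\sqrt U\big)$ for all $x$, where the
integrand is read as $\I(x>0)$ when $U=0$.

\smallskip

{\sc Proof.} Put $W_n=\alpha_nT_n+\sqrt{T_n}\,G$. By $(i)$,
$A_{n,k}/d_n=\alpha_nB_{n,k}^2/d_n^2$. Hence, on the event $\{N_n=k\}$
with $k\ge1$, the variables $Z_n$ and $W_n$ are the images of
$(S_{n,k}-A_{n,k})/B_{n,k}$ and $G$ under the same increasing map
$y\mapsto(A_{n,k}+B_{n,k}y)/d_n$. On $\{N_n=0\}$ both vanish. For any
$\eta>0$, with $\delta$ from Lemma 1, the independence of the index gives
$$
\rho(Z_n,W_n)\le\sum\nolimits_{k\ge1}\Prob(N_n=k)\,
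\rho\Big(\frac{S_{n,k}-A_{n,k}}{B_{n,k}},\,G\Big)
\le\eta+\frac1\delta\,\E\Lambda_{n,N_n}(\delta).
$$
By $(ii)$, $\rho(Z_n,W_n)\to0$. So $Z_n\weak Z$ is equivalent to
$W_n\weak Z$.

{\it Sufficiency.} If $T_n\weak U$, then
$(\alpha_n,T_n,G)\weak(\alpha,U,G)$, and therefore
$W_n\weak\alpha U+\sqrt U\,G$.

{\it Necessity.} If $W_n\weak Z$, then $(\alpha_n,W_n)\weak(\alpha,Z)$.
Since $K_s$ is bounded and continuous, Lemma 2 gives
$$
\E e^{-sT_n}=\E K_s(\alpha_n,W_n)\longrightarrow\E K_s(\alpha,Z),
\qquad s\ge0.
$$
By (3) and dominated convergence, the limit tends to $1$ as
$s\downarrow0$. The continuity theorem now yields $T_n\weak U$, where
$U\ge0$ has the Laplace transform (1). By the preceding paragraph,
$W_n\weak\alpha U+\sqrt U\,G$, so $Z\eqd\alpha U+\sqrt U\,G$.\finish

{\sc Remark 2.} With the normalization $d_n^2=\E B_{n,N_n}^2$ we have
$\E T_n=1$, so Fatou's lemma forces $\E U\le1$. With $d_n$ free, every
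$\alpha\in\R$ and every mixing law occur. Indeed, given $U\ge0$, let
$\varepsilon_j$ be independent symmetric signs, independent of $U$, and
take
$$
X_{n,j}=\frac\alpha n+\frac{\varepsilon_j}{\sqrt n},\qquad
N_n=\big\lceil nU+\sqrt n\,\big\rceil,\qquad d_n=1.
$$
Then $(i)$ holds with $\alpha_n=\alpha$, the fraction
$\Lambda_{n,N_n}(\delta)=\I(\delta^2N_n<1)$ vanishes for
$n\ge\delta^{-4}$, and $T_n=N_n/n\to U$.

\end{document}
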